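\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\simplex}{\Delta_\Y}
\newcommand{\risk}[1]{\underline{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\emb}{\mathrm{emb}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}

\title{Approximate Embeddings and the Dimension of\\ Convex Surrogates under Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
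Consistency of a convex surrogate is a guarantee about minimization over all hypotheses. We ask how many prediction dimensions are needed for a guarantee that survives a restriction of the hypothesis class. We first show that the answer is the least dimension of an approximate embedding, meaning a convex surrogate whose Bayes risk is close to that of the target. This holds both for choosing between feature maps and for agnostic learning over convex classes. We then construct targets with $n$ labels and values in $[0,1]$ that have consistent polyhedral surrogates of constant dimension, but for which even an additive error of $0.99$ in either task requires dimension $n^{0.99}$. Both constants can be taken arbitrarily close to $1$. For well-conditioned surrogates we determine the worst case: from dimension $d$ for consistency, the requirement grows to $2^{\Theta(d)}$. With polylogarithmic dimension and condition number, it can grow to $\Omega(n)$.
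\end{abstract}

\section{Introduction}\label{sec:intro}

A learner facing a discrete prediction problem usually fits a model with outputs in $\reals^d$ under a convex surrogate loss, and converts the outputs to decisions with a link function. When the number of labels $n$ is large, one wants the prediction dimension $d$ to be much smaller than $n$. The standard benchmark is the convex calibration dimension \cite{RA16}, the least $d$ that admits a consistent convex surrogate.

Consistency, however, concerns a learner who can approach the best of all functions. An actual learner has a restricted model, and uses the surrogate risk to decide which features to keep and which inputs to fit well. These decisions depend on how surrogate values compare across inputs, and consistency does not control that comparison. One may still hope that a target with a low-dimensional consistent surrogate also has a low-dimensional surrogate that makes these decisions tolerably well. We show that this hope is false.

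Our starting point is the embedding framework of Finocchiaro, Frongillo, and Waggoner \cite{FFW19,FFW24}, who prove that a surrogate embeds a target exactly when the two have equal Bayes risks. They close by asking how the dimension of embeddings relates to that of consistent polyhedral or convex surrogates. For a target $\ell$ with values in $[0,1]$, let $\emb_\eps(\ell)$ be the least dimension of a convex surrogate whose Bayes risk lies between $\risk\ell-\eps$ and $\risk\ell$. Then $\emb_0(\ell)\le n-1$, while $\emb_1(\ell)=0$ because the zero loss qualifies. Our first result identifies this quantity as the cost of a restricted hypothesis class. The two notions of error are defined in \S~\ref{sec:restricted}.

\begin{theorem}\label{thm:equiv}
Let $\ell$ be a target and $\eps\ge0$. The least dimension of a convex surrogate with selection error $\eps$ is $\emb_\eps(\ell)$. Agnostic error $\eps$ requires dimension at least $\emb_\eps(\ell)$, and this dimension suffices for every agnostic error $\eps'>\eps$.
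\end{theorem}

Our main result is that consistency in constant dimension yields no nontrivial guarantee of either kind below almost linear dimension.

\begin{theorem}\label{thm:main}
For all $\eps<1$ and $\delta>0$ there is a constant $d$ with the following property. For all large $n$, some target $\ell$ with $n$ labels and polynomially many reports has a consistent polyhedral surrogate of dimension $d$, and yet
\[ \emb_\eps(\ell)\ge n^{1-\delta}. \]
\end{theorem}

Take $\eps=0.99$, and consider any convex surrogate for this target of dimension below $n^{1-\delta}$. It need not be polyhedral, smooth, or consistent. On some distribution, it rates a feature map of target risk above $0.99$ at least as highly as one of target risk below $0.01$. Whatever encoding and link it uses, some convex class contains the encoding of a hypothesis of target risk below $0.01$, but has a surrogate minimizer of target risk above $0.99$.

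The surrogate of Theorem~\ref{thm:main} uses many numerical scales, so one might suspect that the gap disappears for surrogates with reasonable constants. It does not. Say that a surrogate has condition number $\kappa$ if it is $1$-Lipschitz, can always be minimized in the unit ball, and bounds target regret by $\kappa$ times surrogate regret.

\begin{theorem}\label{thm:cond}
Fix $0<\eps<1$ and $\delta>0$.
\begin{enumerate}
\item If a target $\ell$ has a convex surrogate of dimension $d$ and condition number $\kappa$, then $\emb_\eps(\ell)\le(1+2\kappa/\eps)^d$.
\item For all large $n$, some target with $n$ labels has a polyhedral surrogate of dimension $O(\log n)$ and condition number $O(1)$, and has $\emb_\eps(\ell)\ge n^{1-\delta}$.
\item For all large $n$, some target with $n$ labels has a polyhedral surrogate of dimension and condition number $(\log n)^{O(1)}$, and has $\emb_\eps(\ell)=\Omega(n)$.
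\end{enumerate}
The implied constants depend only on $\eps$ and $\delta$.
\end{theorem}

Thus, for a large enough fixed condition number, the worst-case value of $\emb_\eps$ is $2^{\Theta(d)}$.

All of our targets are set-valued prediction problems: the learner buys a set of labels from a menu, and is penalized if the set misses the true label (\S~\ref{sec:target}). The menu is obtained by coloring the edges of a geometric incidence graph. An approximate embedding must represent the colors in the geometry of its prediction space, and a counting argument shows that it lacks the room. A consistent surrogate can first use the uncolored graph to narrow the menu to a shortlist, and only then consult the colors. To carry out both stages in one convex minimization, we show how to compile an adaptive sequence of polyhedral minimization problems into a single polyhedral loss (\S~\ref{sec:constant}). A quantitative two-stage construction gives Theorem~\ref{thm:cond} (\S~\ref{sec:cond}).

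\paragraph{Related works.}
Lower bounds on the dimension of consistent surrogates appear in \cite{RA16,FFW21}, and recently for the Jaccard loss in \cite{Z26}. Such bounds are at most constant on the targets of Theorem~\ref{thm:main}. The dimension of exact embeddings is studied in \cite{FFW20}, which gives a tight characterization in dimension one and lower bounds for the abstain loss of \cite{RTA18}. Consistent polyhedral surrogates always have linear regret bounds \cite{FW21}. Osokin, Bach, and Lacoste-Julien \cite{OBL17} stress that the constants in such bounds matter, which motivates Theorem~\ref{thm:cond}.

It is well known that a given consistent surrogate can fail on a restricted class \cite{LS13,ZA20}; see also \cite{AMMZ22}. Our lower bounds apply to all low-dimensional convex surrogates at once. Closest to Theorem~\ref{thm:equiv} are Nguyen, Wainwright, and Jordan \cite{NWJ09} and Duchi, Khosravi, and Ruan \cite{DKR18}, who show that two losses rank all quantizers alike exactly when their Bayes risks are affinely related. The selection part of Theorem~\ref{thm:equiv} is an approximate version of their result. Gopalan, Prabhakaran, and Tankala \cite{GPT26} characterize when one loss can be rounded to another through their Bayes risks, which is the principle behind Lemma~\ref{lem:dominate}.

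We borrow several ideas from combinatorics and algorithms. Counting sign patterns to bound dimension goes back to Alon, Frankl, and R\"odl \cite{AFR85}. Our coloring lemma is related to random Tverberg partitions \cite{S18} and to non-representability by convex sets \cite{T10}. The incidence graph in \S~\ref{sec:constant} follows the lattice constructions of \cite{BK03,ST24}, and the repeated rescaling there is in the spirit of Forster transforms and robust subspace recovery \cite{HM13,DTK23}. Daniely and Feldman \cite{DF19} give an analogous separation between adaptive and nonadaptive statistical queries.

\section{Setting}\label{sec:setting}

\subsection{Notation and Losses}

We follow the notation of \cite{FFW19}. The label set $\Y$ has $n$ elements, and $\simplex$ is its probability simplex. A loss is a map $L:U\to\reals^\Y$ that is bounded below; adding a constant makes it nonnegative. Its \emph{Bayes risk} and \emph{regret} are
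\[ \risk L(p)=\inf_{u\in U}\ip{p}{L(u)},\qquad R_L(u,p)=\ip p{L(u)}-\risk L(p). \]
The \emph{level set} of a report $u$ is the convex set $\{p\in\simplex:R_L(u,p)=0\}$. A set of reports is \emph{representative} if its level sets cover $\simplex$. Inequalities between vectors are coordinatewise, a scalar added to a vector is added to each coordinate, and $\|\cdot\|$ is the Euclidean norm.

A \emph{target} is a loss $\ell:\R\to[0,1]^\Y$ with $\R$ finite. We write $\gamma(p)$ for its set of optimal reports and $\gamma_r$ for the level set of $r$. We extend $\ell$ linearly to mixtures $\lambda\in\Delta_\R$. A \emph{convex surrogate of dimension $d$} is a loss on a nonempty convex set $U\subseteq\reals^d$ with convex coordinates. It is \emph{polyhedral} if $U=\reals^d$ and each coordinate is a maximum of finitely many affine functions.

\subsection{Calibration and Links}

A surrogate $L$ and link $\psi:U\to\R$ are \emph{calibrated} for $\ell$ if $\inf\{R_L(u,p):\psi(u)\notin\gamma(p)\}>0$ for every $p$. Calibration is equivalent to consistency \cite{RA16}, so we call $L$ \emph{consistent} if it has a calibrated link. We use two facts from the embedding framework.

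\begin{theorem}[{\cite[Theorems 3 and 8]{FFW19}}]\label{thm:ffw}
Every polyhedral loss $L$ has a finite representative set. If each level set of $L$ is contained in a level set of the target $\ell$, then $L$ is consistent for $\ell$.
\end{theorem}

The next observation is a form of \cite[Lemma 3]{FFW19}.

\begin{lemma}\label{lem:level}
If $\Sc$ is representative for $L$, then each level set of $L$ is contained in the level set of a member of $\Sc$.
\end{lemma}
\begin{proof}
Let $u$ have a nonempty level set, and let $u'\in\Sc$ be optimal at a point in its relative interior. The linear function $p\mapsto\ip p{L(u')-L(u)}$ is nonnegative on the level set and vanishes at that point. Hence it vanishes on the whole level set.
\end{proof}

\begin{definition}[Condition number]
A convex surrogate $L:\reals^d\to\reals^\Y$ has \emph{condition number} $\kappa>0$ for $\ell$ if its coordinates are $1$-Lipschitz, the unit ball is representative, and some link $\psi$ satisfies $R_\ell(\psi(u),p)\le\kappa R_L(u,p)$ for all $u$ and $p$.
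\end{definition}

Such a link is calibrated, since $\R$ is finite.

\subsection{Approximate Embedding}

A surrogate that attains its Bayes risk embeds $\ell$ if and only if $\risk L=\risk\ell$ \cite[Proposition 2]{FFW19}. We relax this equality, and do not require attainment.

\begin{definition}[$\eps$-embedding]
A convex surrogate $L$ \emph{$\eps$-embeds} $\ell$ if $\risk\ell-\eps\le\risk L\le\risk\ell$ on $\simplex$. The least dimension of such a surrogate is $\emb_\eps(\ell)$.
\end{definition}

This definition covers other common ways of approximating a target. If $\risk\ell\le\risk L\le C\risk\ell$, then $L/C$ is a $(1-1/C)$-embedding. If the loss matrix is entrywise within $\eps/2$ of a matrix of rank $d$, then mixtures of the approximating loss vectors, shifted by $-\eps/2$, give an $\eps$-embedding of dimension $d$.

\subsection{Restricted Hypothesis Classes}\label{sec:restricted}

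Let $(X,Y)$ be drawn from a distribution on $\X\times\Y$, with $\X$ finite. For a feature map $q$ on $\X$, the best risk available from $q$ is
\[ \mathrm{Risk}_L(q)=\inf_g\E\,L(g(q(X)))_Y=\E\,\risk L\big(\Pr[Y=\cdot\mid q(X)]\big). \]

\begin{definition}[Selection error]
A surrogate $L$ has \emph{selection error} $\eps$ for $\ell$ if, for all distributions and feature maps $q_1,q_2$,
\[ \mathrm{Risk}_L(q_1)\le\mathrm{Risk}_L(q_2)\implies\mathrm{Risk}_\ell(q_1)\le\mathrm{Risk}_\ell(q_2)+\eps. \]
\end{definition}

The second notion concerns training problems that are entirely convex. We allow the link to be randomized, which only strengthens our lower bounds.

\begin{definition}[Agnostic error]
A convex surrogate $L$ on $U$ has \emph{agnostic error} $\eps$ for $\ell$ if there are an encoding $\varphi:\R\to U$ and a link $\psi:U\to\Delta_\R$ with the following property. For every distribution, every $h:\X\to\R$, and every convex class $\F$ of maps $\X\to U$ that contains $\varphi\circ h$, each minimizer $f\in\F$ of $\E\,L(f(X))_Y$ satisfies
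\[ \E\,\ell(\psi(f(X)))_Y\le\E\,\ell(h(X))_Y+\eps. \]
\end{definition}

\section{Embeddings and Restricted Hypothesis Classes}\label{sec:equiv}

In this section we prove Theorem~\ref{thm:equiv}. We begin with a standard minimax fact that turns a bound on the Bayes risk into a bound on a loss vector.

\begin{lemma}\label{lem:dominate}
Let $L$ be a convex surrogate, and let $v\in\reals^\Y$ satisfy $\risk L(p)\le\ip pv$ for all $p$. Then for each $\tau>0$ some $u$ has $L(u)\le v+\tau$. If $L$ is continuous on a compact domain, one may take $\tau=0$.
\end{lemma}
\begin{proof}
Otherwise the convex set $L(U)+\reals^\Y_+$ is disjoint from the open convex set $\{x:x<v+\tau\}$. A separating hyperplane has a nonnegative normal, which we scale to lie in $\simplex$. This normal $p$ satisfies $\risk L(p)\ge\ip pv+\tau$, a contradiction. The last claim follows by taking a limit.
\end{proof}

\begin{proposition}\label{prop:select}
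Every $\eps$-embedding has selection error $\eps$. If a convex surrogate of dimension $d$ has selection error $\eps$, then $\emb_\eps(\ell)\le d$.
\end{proposition}
\begin{proof}
An $\eps$-embedding has $\mathrm{Risk}_\ell-\eps\le\mathrm{Risk}_L\le\mathrm{Risk}_\ell$, which gives the first claim.

For the second, let $\mathcal W$ be the span of $\risk L$ and the linear functions on $\simplex$. It contains the constants. For finite $P\subseteq\simplex$, linear programming duality gives
\[ \min_{g\in\mathcal W}\max_{p\in P}|g(p)-\risk\ell(p)|=\max_\nu\sum_{p\in P}\nu(p)\risk\ell(p), \]
where $\nu\in\reals^P$ annihilates $\mathcal W$ and has $\|\nu\|_1\le1$. If $\|\nu\|_1=1$, then $2\nu=\pi_1-\pi_2$ for probability vectors $\pi_1,\pi_2$ on $P$. These have the same barycenter $\bar p$ and give $\risk L$ the same mean.

Draw $Y\sim\bar p$. Given $Y=y$, draw $X_1,X_2\in P$ independently with $\Pr[X_i=p\mid Y=y]=\pi_i(p)p_y/\bar p_y$. Then $X_i\sim\pi_i$, and the conditional law of $Y$ given $X_i=p$ is $p$. The two coordinate maps on $X=(X_1,X_2)$ have equal surrogate risk, so their target risks differ by at most $\eps$. Thus the maximum above is at most $\eps/2$.

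Since $\mathcal W$ is finite-dimensional, compactness gives a single $g=a\risk L+\ip{b}{\cdot}$ with $|g-\risk\ell|\le\eps/2$ on all of $\simplex$. If $a\ge0$, then $aL+b-\eps/2$ is an $\eps$-embedding. If $a<0$, then $g$ is convex. Let $v_y$ be its value at the point mass on $y$. Convexity of $g$ and concavity of $\risk\ell$ give
\[ \risk\ell(p)-\eps/2\le g(p)\le\ip pv\le\risk\ell(p)+\eps/2, \]
so the constant loss $v-\eps/2$ is an $\eps$-embedding.
\end{proof}

\begin{proposition}\label{prop:agnostic}
Every $\eps$-embedding has agnostic error $\eps'$ for all $\eps'>\eps$. If a convex surrogate of dimension $d$ has agnostic error $\eps$, then $\emb_\eps(\ell)\le d$.
\end{proposition}
\begin{proof}
Let $L$ be an $\eps$-embedding. Lemma~\ref{lem:dominate}, applied to $L$ and then to $\ell$ on $\Delta_\R$, gives $\varphi$ and $\psi$ with
\[ L(\varphi(r))\le\ell(r)+\eps'-\eps,\qquad\ell(\psi(u))\le L(u)+\eps. \]
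A minimizer $f$ has surrogate risk at most that of $\varphi\circ h$, and the first claim follows.

Now let $(L,\varphi,\psi)$ have agnostic error $\eps$. On $\conv\,\varphi(\R)$ define the convex surrogate
\[ L^\varphi(u)_y=\min\Big\{\ell(\lambda)_y:\lambda\in\Delta_\R,\ \textstyle\sum_r\lambda_r\varphi(r)=u\Big\}. \]
Its Bayes risk is at most $\risk\ell$. Fix $u$ and $y$, and let $\lambda$ attain the minimum. Take $X\sim\lambda$ and $Y=y$, let $h$ be the identity, and let $\F$ be the segment from $\varphi$ to the constant map $u$. Each $f\in\F$ has $\E f(X)=u$, so by Jensen's inequality the constant map minimizes the surrogate risk. Hence $\ell(\psi(u))_y\le L^\varphi(u)_y+\eps$. Averaging over $y\sim p$ gives $\risk\ell(p)\le\ip p{L^\varphi(u)}+\eps$, so $L^\varphi$ is an $\eps$-embedding.
\end{proof}

Together, Propositions~\ref{prop:select} and~\ref{prop:agnostic} prove Theorem~\ref{thm:equiv}.

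\section{Targets That Are Hard to Embed}\label{sec:target}

We now define the targets used in both separations. Their input is a bipartite graph $E\subseteq[m]\times[m]$ between \emph{groups} $j$ and \emph{bundles} $b$. Write $N(b)=\{j:(j,b)\in E\}$.

\begin{construction}[Menu loss]\label{con:menu}
Let integers $K\ge3$ and $s\ge1$ and a coloring $\chi:E\to[K]$ be given. The labels are $\Y=[m]\times[K]$, and group $j$ consists of the labels $(j,a)$. The reports are priced sets of labels, of two kinds:
\begin{itemize}
\item for each $b\in[m]$, the \emph{bundle} $S_b=\{(j,\chi(j,b)):j\in N(b)\}$, at price $1/K$;
\item each \emph{small set} $H$ of at most $s$ labels from distinct groups, at price $|H|/(2Ks)$.
\end{itemize}
The empty set is a small set. The loss is
\[ \ell(r)_y=\frac K{K+1}\big(\mathrm{price}(r)+\mathbf 1\{y\notin r\}\big)\in[0,1]. \]
\end{construction}

To obtain exactly $n$ labels we take $m=\lfloor n/K\rfloor$ and add copies of one label, which affects none of our bounds. For $p\in\simplex$, let $w_j=\sum_ap_{(j,a)}$ be the mass of group $j$, and let $w(J)=\sum_{j\in J}w_j$. The small sets ensure that a bundle is worth buying only when the mass it covers is spread out.

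\begin{lemma}\label{lem:optimal}
If a small set is optimal for $p$, each of its labels has probability at least $1/(2Ks)$. If $S_b$ is optimal for $p$, then $w(N(b)\setminus T)\ge1/(2K)$ for every set $T$ of at most $s$ groups.
\end{lemma}
\begin{proof}
For the first claim, compare with the set obtained by dropping the label. For the second, compare $S_b$ with the small set of its labels whose groups lie in $T$. That set is cheaper by at least $1/(2K)$.
\end{proof}

These necessary conditions do not involve $\chi$. We are therefore free to choose the coloring to defeat all embeddings. We use Warren's theorem \cite{W68}: if $N\ge V$, then $N$ real polynomials of degree at most $2$ in $V$ variables realize at most $(8eN/V)^V$ sign vectors in $\{-,+\}^N$.

\begin{lemma}\label{lem:color}
There is a coloring $\chi$ with the following property. Whenever $d+1\le|E|/(8K^3m)$ and $u_1,\dots,u_m\in\reals^d$, some group $j$ satisfies
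\[ \bigcap_{a=1}^K\conv\{u_b:(j,a)\in S_b\}\ne\emptyset. \]
\end{lemma}
\begin{proof}
It suffices to treat the largest such $d$. Call $\chi$ \emph{bad} if some choice of points makes all $m$ intersections empty. In that case there are affine functions $f_{j,a}$ with $\sum_af_{j,a}=0$, such that $f_{j,a}$ is positive on the $a$th hull of group $j$. Indeed, if one hull is empty, constants suffice. Otherwise, strictly separate the product of the $K$ hulls from the diagonal of $(\reals^d)^K$. This gives linear functions with sum zero whose minima over the respective hulls have a positive sum, and we adjust their constant terms.

For each edge $(j,b)$, the set $\{a:f_{j,a}(u_b)>0\}$ contains $\chi(j,b)$ and has at most $K-1$ elements. The values $f_{j,a}(u_b)$ are $N=K|E|$ quadratic polynomials in the points and the coefficients, for which $V=2mK(d+1)$ variables suffice. Subtracting a small constant from every $f_{j,a}$ removes zero values without changing these sets. So the number of bad colorings is at most $(8et)^V(K-1)^{|E|}$, where $t=N/V\ge4K^3$.

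For such $t$ we have $\ln(8et)<t/K^2$, and hence $(8et)^V<e^{|E|/K}\le(K/(K-1))^{|E|}$. Fewer than $K^{|E|}$ colorings are bad.
\end{proof}

From now on, $\chi$ is the coloring of Lemma~\ref{lem:color}.

\begin{proposition}\label{prop:lower}
For every $s$ and every $\eps<\frac{K-2}{K+1}$, the menu loss has $\emb_\eps(\ell)\ge\lfloor|E|/(8K^3m)\rfloor$.
\end{proposition}
\begin{proof}
Suppose $L$ is an $\eps$-embedding of smaller dimension, and let $\tau>0$. By Lemma~\ref{lem:dominate} there are points $u_b$ with $L(u_b)\le\ell(S_b)+\tau$. Lemma~\ref{lem:color} gives a group $j$ and a point $u$ in all $K$ of its hulls. By convexity, $L(u)_{(j,a)}\le\frac1{K+1}+\tau$ for every $a$.

Let $p$ be uniform on group $j$. No report contains two labels of this group, so $\risk\ell(p)\ge\frac{K-1}{K+1}$. Thus $\eps\ge\risk\ell(p)-\risk L(p)\ge\frac{K-2}{K+1}-\tau$, a contradiction for small $\tau$.
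\end{proof}

\paragraph{Remark.}
The failure already occurs for affine predictors. With $d$ as in Lemma~\ref{lem:color}, take any link on $\reals^d$ and points $u_b$ that link to $S_b$. Let $j$ and $u$ be as above. Draw $Y$ uniformly from group $j$, and then draw $X$ from $\{u_b:Y\in S_b\}$ with mean $u$. The identity predictor has target risk $\frac1{K+1}$. Since $\E[X\mid Y]=u$, every convex surrogate rates each affine predictor $f$ no better than the constant $f(u)$. But every constant has target risk at least $\frac{K-1}{K+1}$.

\section{Consistency in Constant Dimension}\label{sec:constant}

By Proposition~\ref{prop:lower}, it remains to find a dense graph whose menu loss has a consistent surrogate of constant dimension. We first give a general way to build polyhedral surrogates from adaptive procedures. We then design such a procedure for incidences between points and hyperplanes.

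\subsection{Composing polyhedral queries}

\begin{definition}[Query, protocol]
A \emph{query} of dimension $d$ consists of a compact full-dimensional box $U\subseteq\reals^d$, a loss $Q:U\to\reals^\Y$ with piecewise-linear convex coordinates, and a tolerance $\eta>0$. An answer $z\in U$ is \emph{valid} for $p$ if
\[ \ip p{Q(z)}\le\ip p{Q(u)}+\eta\|u-z\|\quad\text{for all }u\in U. \]
A \emph{protocol} chooses each query as a function of the earlier answers. Its output must meet its specification for every $p$ for which all the answers are valid.
\end{definition}

Say that a polyhedral loss \emph{resolves} $P\subseteq\simplex$ if each of its level sets meets $P$ in a subset of some $\gamma_r$. The next lemma absorbs one query into the surrogate.

\begin{lemma}\label{lem:compose}
Let $(U,Q,\eta)$ be a query of dimension $d$, and let $P\subseteq\simplex$. Suppose that for each $z\in U$, a polyhedral loss $L^z$ on $\reals^e$ resolves $P_z=\{p\in P:z\text{ is valid for }p\}$. Then a polyhedral loss of dimension $(d+1)(e+1)-1$ resolves $P$.
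\end{lemma}
\begin{proof}
The regions of linearity of $\sum_yQ(\cdot)_y$ form a regular subdivision of $U$, and each coordinate of $Q$ is affine on each region. A small generic perturbation of the heights refines it to a regular triangulation \cite[\S~2.3]{DRS10}. Let $Z$ be its vertex set, and let $\sigma$ range over its $d$-simplices.

Regularity provides a convex function $G$ on $U$ that agrees with an affine function $G_\sigma$ on each $\sigma$, with $G_\sigma(z)<G(z)$ for all $z\in Z\setminus\sigma$. Scale $G$ to be $\eta/2$-Lipschitz. Let $Q_\sigma$ be the affine map that agrees with $Q$ on $\sigma$, so that $Q_\sigma\le Q$ on $U$. For each vertex $z$ of $\sigma$, let $\beta_{\sigma,z}\in\reals^{d+1}$ be the vector for which $\ip{\beta_{\sigma,z}}{(1,u)}$ is the barycentric coordinate of $u$ at $z$.

Write $L^z(v)_y=\max_i(c_i+\ip{g_i}v)$, and put $H^z(t,v)_y=\max_i(tc_i+\ip{g_i}v)$ for all $t\in\reals$. Then $H^z(1,v)=L^z(v)$ and $H^z(0,0)=0$. By homogeneity and continuity,
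\begin{equation}\label{eq:homog}
\ip p{H^z(t,v)}\ge t\,\risk{L^z}(p)\qquad\text{for }t\ge0.
\end{equation}
For $u\in\reals^d$ and $W\in\reals^{e\times(d+1)}$, define
\[ L(u,W)_y=\max_\sigma\Big[Q_\sigma(u)_y+G_\sigma(u)+\tau\sum_{z\in Z\cap\sigma}H^z\big(\ip{\beta_{\sigma,z}}{(1,u)},W\beta_{\sigma,z}\big)_y\Big]+\Lambda\,d_\infty(u,U), \]
where $d_\infty$ is distance in the maximum norm. This function is polyhedral and has the required dimension.

Fix a finite representative set $\Sc_z$ for each $L^z$ with $z\in Z$. We choose $\tau>0$ small enough for two conditions. First, for all $z\in Z$ and $v\in\Sc_z$,
\begin{equation}\label{eq:vertex}
L\big(z,v(1,z)^\top\big)=Q(z)+G(z)+\tau L^z(v).
\end{equation}
Simplices containing $z$ give exactly this value. The others give at most $Q(z)+G_\sigma(z)+O(\tau)$, which is less when $\tau$ is small. Second, for every $p$, the function $\rho_p$ that interpolates $z\mapsto\tau\risk{L^z}(p)$ linearly on each simplex is $\eta/2$-Lipschitz. This is possible because these finitely many Bayes risks are bounded. Finally, choose $\Lambda$ so large that moving $u$ to a nearest point of $U$ increases no coordinate of $L$.

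For $u\in U$, keep only a simplex containing $u$ in the maximum. By \eqref{eq:homog},
\[ \ip p{L(u,W)}\ge F_p(u):=\ip p{Q(u)}+G(u)+\rho_p(u). \]
In particular, $L$ is bounded below. The function $F_p$ is affine on each simplex, so it is minimized at a vertex. Hence $\risk L(p)=\min_UF_p$, and the points in \eqref{eq:vertex} are representative for $L$.

If the point indexed by $(z,v)$ is optimal for $p$, then $v$ is optimal for $L^z$ and $z$ minimizes $F_p$. Since $G+\rho_p$ is $\eta$-Lipschitz, $z$ is then valid for $p$. So the level set of this point meets $P$ inside the intersection of $P_z$ with a level set of $L^z$, and thus inside some $\gamma_r$. Lemma~\ref{lem:level} extends this to all level sets of $L$.
\end{proof}

\begin{proposition}\label{prop:protocol}
Suppose a protocol makes at most $T$ queries of dimension at most $d$, and outputs a shortlist of at most $k$ reports that contains $\gamma(p)$. Then $\ell$ has a consistent polyhedral surrogate of dimension less than $(d+1)^T(k+1)$.
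\end{proposition}
\begin{proof}
To each history, associate the set $P$ of distributions for which all answers so far are valid. Consider a complete history with $P\ne\emptyset$ and shortlist $C$. On $\reals^C$ take the polyhedral loss $\lambda\mapsto\sum_{r\in C}\lambda_r\ell(r)+d_1(\lambda,\Delta_C)$, where $d_1$ is distance in the $1$-norm. The vertices of $\Delta_C$ are representative, so this loss resolves $P$ by Lemma~\ref{lem:level}. Any loss resolves the empty set.

Now apply Lemma~\ref{lem:compose} backward through the rounds, adding unused coordinates where needed. We obtain a polyhedral loss that resolves $\simplex$, and Theorem~\ref{thm:ffw} gives consistency.
\end{proof}

\subsection{Finding heavy subspaces}

Our queries will depend on a label only through its group. Given unit vectors $v_1,\dots,v_m\in\reals^i$, call $J\subseteq[m]$ \emph{$c$-spanning} if
\[ \sum_{j\in J}w_j|\ip{v_j}h|\ge c\|h\|\quad\text{for all }h\in\reals^i. \]
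Such a set has mass at least $c$. Removing mass $\mu<c$ from it leaves a $(c-\mu)$-spanning set.

The following lemma shows that absolute loss, with a bounded number of linear tilts, fits every spanning set regardless of the remaining mass.

\begin{lemma}\label{lem:queries}
For each $c\in(0,1]$ and $i\ge1$ there is a constant $C$ such that the following hold.
\begin{enumerate}
\item[(a)] Given numbers $t_j\ge0$, at most $C$ queries of dimension $1$ produce a list of at most $C$ nonnegative numbers that meets every closed interval $I$ with $w(\{j:t_j\in I\})\ge c$.
\item[(b)] Given unit vectors $v_j\in\reals^i$ and numbers $t_j$, let $e_j(z)=t_j-\ip{v_j}z$. At most $C$ queries of dimension $i$ produce a list of at most $C$ vectors such that, for every $c$-spanning $J$, some listed $z$ has
\[ \max_{j\in J}|e_j(z)|\le\frac5c\,\min_{z'}\max_{j\in J}|e_j(z')|. \]
\end{enumerate}
\end{lemma}
\begin{proof}
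For each $\xi$ in a $c/4$-net of the unit ball, we query $Q(z)_{(j,a)}=|t_j-\ip{v_j}z|-\ip\xi z$ with $\eta=c/4$ and list the answer.

For (a), take $v_j=1$ and $U=[0,1+\max_jt_j]$. We may assume that the endpoints of $I$ are among the $t_j$. The slope of $\sum_jw_j|t_j-z|$ lies in $[-1,1]$ and increases by at least $2c$ across $I$. So for some $\xi$, the expected loss has slope at most $-3c/4$ to the left of $I$ and at least $3c/4$ to its right. A valid answer to this query lies in $I$.

For (b), fix a minimizer $z_J$ of $\max_{j\in J}|e_j(\cdot)|$ for every nonempty $J\subseteq[m]$, and let $U$ contain all these points. Let $J$ be $c$-spanning, with minimum value $\rho$. The function $\sum_{j\notin J}w_j|e_j(\cdot)|$ has a subgradient of norm at most $1$ at $z_J$. Take $\xi$ within $c/4$ of this subgradient. A valid answer $z$ satisfies
\[ \tfrac c4\|z-z_J\|\ge\ip p{Q(z)-Q(z_J)}\ge c\|z-z_J\|-2\rho-\tfrac c4\|z-z_J\|. \]
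Thus $\|z-z_J\|\le4\rho/c$, and $|e_j(z)|\le5\rho/c$ on $J$.
\end{proof}

A set of large mass need not be $c$-spanning, as its vectors may be nearly dependent. We handle this by elimination, one coordinate at a time. Each step either finds an exact linear relation, or magnifies a residual until it supplies a new direction.

\begin{lemma}\label{lem:subspace}
For all $D\ge1$ and $c_0\in(0,1]$ there are constants $C$ and $c_*>0$ with the following property. Let $x_1,\dots,x_m\in\reals^D$ have first coordinate $1$. Some protocol makes at most $C$ queries of dimension at most $D$ and lists at most $C$ subspaces, such that every $J_0\subseteq[m]$ with $w(J_0)\ge c_0$ has a subset $J$ with $w(J)\ge c_*$ for which $\mathrm{span}\{x_j:j\in J\}$ is listed.
\end{lemma}
\begin{proof}
A \emph{state} at level $l$ is a pair $(A,V)$. Here $A:\reals^D\to\reals^i$ is a linear map whose first component is the first coordinate, and $V$ is a subspace defined by $l-i$ independent linear equations. Both $A$ and the equations involve only the first $l$ coordinates. The state \emph{captures $J$ with constant $c$} if $x_j\in V$ for all $j\in J$, and $J$ is $c$-spanning for the unit vectors $v_j=Ax_j/\|Ax_j\|$.

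At level $1$, the state with $i=1$ and $V=\reals^D$ captures $J_0$ with constant $c_0$. We will give each state a bounded number of children at the next level, so that if it captures $J$ with constant $c$, some child captures a subset of $J$ with constant $2^{-14}c^4$. The constant $c$ is thus determined by the level.

This suffices. At level $D$ we have $\dim V=i$. If the state captures $J$, the vectors $Ax_j$ with $j\in J$ span $\reals^i$, so the corresponding $x_j$ span $V$. We list the subspaces of all states at level $D$.

\emph{The children.} Let $t_j=x_j^{(l+1)}/\|Ax_j\|$, where the superscript denotes a coordinate, and let $e_j(z)=t_j-\ip{v_j}z$. Apply Lemma~\ref{lem:queries}(b) with constant $c/2$. For each listed $z$, apply Lemma~\ref{lem:queries}(a) to the numbers $|e_j(z)|$ with constant $c/4$. For each resulting pair $(z,\rho)$, put $\lambda(x)=x^{(l+1)}-\ip z{Ax}$ and create the child
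\[ (A,\ V\cap\ker\lambda)\ \text{ if }\rho=0,\qquad\big((A,\lambda/\rho),\ V\big)\ \text{ if }\rho>0. \]

\emph{Choosing a child.} Suppose $(A,V)$ captures $J$ with constant $c$. Let $\rho_*$ be the minimum of $\max_{j\in J'}|e_j(z')|$ over all $z'$ and all $J'\subseteq J$ with $w(J\setminus J')\le c/2$. Minimality implies
\begin{equation}\label{eq:nofit}
w(\{j\in J:|e_j(z')|\ge\rho_*\})>c/2\qquad\text{for every }z'.
\end{equation}
An optimal $J'$ is $c/2$-spanning. So with $B=10/c$, some listed $z$ has $|e_j(z)|\le B\rho_*$ on $J'$. Write $e_j=e_j(z)$.

Let $\rho_-$ be the largest number with $w(\{j\in J:|e_j|\ge\rho_-\})\ge3c/4$. The groups with $|e_j|\in[\rho_-,B\rho_*]$ have mass at least $c/4$, so some listed $\rho$ lies in this interval. The set $J''=\{j\in J:|e_j|\le\rho\}$ omits mass at most $3c/4$ from $J$, and is therefore $c/4$-spanning. If $\rho=0$, the child captures $J''$ and we are done.

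\emph{The case $\rho>0$.} The child's unit vectors are $\tilde v_j/\|\tilde v_j\|$, where $\tilde v_j=(v_j,e_j/\rho)$. Fix a unit vector $(h,h_0)\in\reals^i\times\reals$, and put $N_j=|\ip{v_j}h+h_0e_j/\rho|$. We show that $\sum_{j\in J}w_jN_j/\|\tilde v_j\|\ge2^{-14}c^4$.

If $|h_0|\le c/16$, then $\|h\|\ge1/2$. On $J''$ we have $|e_j/\rho|\le1$ and $\|\tilde v_j\|\le2$. The sum is then at least $\frac12(\frac c4\|h\|-|h_0|)\ge c/32$.

If $|h_0|>c/16$, write $N_j=|h_0|\,|e_j(z-\rho h/h_0)|/\rho$. By \eqref{eq:nofit} and $\rho\le B\rho_*$, we have $N_j\ge|h_0|/B$ on a subset of $J$ of mass above $c/2$. Also
\[ \|\tilde v_j\|\le1+|e_j|/\rho\le(N_j+2)/|h_0|. \]
On that subset, $N_j/\|\tilde v_j\|\ge|h_0|N_j/(N_j+2)\ge h_0^2/(3B)$. The sum is at least $\frac c2\cdot\frac{c^2}{256}\cdot\frac c{30}\ge2^{-14}c^4$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:main}}

We need many incidences, but few points on any flat of half the dimension. A random subset of a grid has both properties; the proof is in Appendix~\ref{app:random}.

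\begin{lemma}\label{lem:grid}
For all $m\ge2$ and $k\ge1$ there are points $g_1,\dots,g_m\in\reals^{4k}$ and a number $t$ such that each affine subspace of dimension at most $2k$ contains $g_j$ for at most $4k+2$ indices $j$, and $E=\{(j,b):\ip{g_j}{g_b}=t\}$ has $|E|\ge m^{2-2/k}/(16k)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose integers $K\ge3$ with $\frac{K-2}{K+1}>\eps$ and $k>2/\delta$. Let $c_*$ come from Lemma~\ref{lem:subspace} with $D=4k+1$ and $c_0=1/(2K)$, and fix an integer $s>(4k+2)/c_*$. None of these constants depends on $m$. Let $\ell$ be the menu loss of the graph in Lemma~\ref{lem:grid}. It has at most $m+(n+1)^s$ reports. By Proposition~\ref{prop:lower},
\[ \emb_\eps(\ell)\ge\big\lfloor m^{1-2/k}/(128kK^3)\big\rfloor\ge n^{1-\delta} \]
for large $n$.

Put $x_j=(1,g_j)$ and $x'_b=(-t,g_b)$, so that $j\in N(b)$ if and only if $x_j\perp x'_b$. Run the protocol of Lemma~\ref{lem:subspace} on the $x_j$. Also apply Lemma~\ref{lem:queries}(a) with $t_j=j$ and $c=1/(2Ks)$, which lists every group of mass at least $1/(2Ks)$. The shortlist consists of
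\begin{itemize}
\item all small sets whose labels lie in listed groups, and
\item all bundles $S_b$ such that $x'_b\perp V$ for some listed subspace $V$ with $\dim V\ge2k+2$.
\end{itemize}
For each such $V$, the points $g$ with $(-t,g)\perp V$ lie in an affine subspace of dimension at most $2k-1$. So $V$ contributes at most $4k+2$ bundles, and the shortlist has bounded size.

By Lemma~\ref{lem:optimal}, the shortlist contains every optimal small set. Suppose $S_b$ is optimal. The set $T=\{j:w_j>1/s\}$ has fewer than $s$ elements, so $J_0=N(b)\setminus T$ has mass at least $c_0$. Lemma~\ref{lem:subspace} gives $J\subseteq J_0$ with $w(J)\ge c_*$ whose span $V$ is listed. Each group in $J$ has mass at most $1/s$, so $|J|\ge c_*s>4k+2$. The points $g_j$ with $j\in J$ therefore have affine dimension at least $2k+1$, and $\dim V\ge2k+2$. Since $J\subseteq N(b)$, we have $x'_b\perp V$, and $S_b$ is on the shortlist.

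Proposition~\ref{prop:protocol} now gives a consistent polyhedral surrogate whose dimension is bounded in terms of $\eps$ and $\delta$.
\end{proof}

\section{Well-Conditioned Surrogates}\label{sec:cond}

We turn to Theorem~\ref{thm:cond}. The upper bound is a covering argument.

\begin{proof}[Proof of Theorem~\ref{thm:cond}(1)]
The unit ball has an $\eps/\kappa$-net of size at most $(1+2\kappa/\eps)^d$. Let $C$ be its image under the link. For each $p$, some net point has surrogate regret at most $\eps/\kappa$, so some report in $C$ has target regret at most $\eps$. The loss $\lambda\mapsto\ell(\lambda)-\eps$ on $\Delta_C$ is thus an $\eps$-embedding.
\end{proof}

For the lower bounds, we use a graph for which a rough estimate of one mean vector already yields a shortlist. Throughout this section, implied constants may depend on $K$.

\subsection{A shortlist from one mean}

The proof of the next lemma is in Appendix~\ref{app:random}.

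\begin{lemma}\label{lem:gauss}
Let $s$ be an integer with $2\le s\le\ln m$. There are unit vectors $\alpha_j$ and vectors $\beta_b$ of norm at most $s^3$ such that the $m\times m$ matrix $M(j,b)=\ip{\alpha_j}{\beta_b}$ is nonnegative, each of its $s\times s$ submatrices has average at most $1$, and $E=\{(j,b):M(j,b)\ge4K\}$ has $|E|\ge m^{2-128K/s}-1$.
\end{lemma}

Let $\ell$ be the menu loss of this graph, with the same $s$. Call each label and each bundle an \emph{item}. We regard a small set as a set of items, and a bundle as a single item. Each report $r$ then has at most $s$ items, and
\begin{equation}\label{eq:additive}
\ell(r)_y=\frac K{K+1}+\sum_{\iota\in r}c(\iota,y)\qquad\text{for coefficients }|c(\iota,y)|\le1.
\end{equation}
Set $\eta=1/(20Ks^4)$ and $k=5K^2s$.

\begin{lemma}\label{lem:sketch}
There are vectors $\zeta_j$ in a unit ball of dimension $O(s^8\log m)$, and for each $p$ a set $C(p)$ of at most $k$ items, with the following property. Let $\mu(p)=\sum_jw_j\zeta_j$. If $\|\mu(p')-\mu(p)\|\le\eta$, then every report in $\gamma(p')$ uses only items from $C(p)$.
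\end{lemma}
\begin{proof}
Let $\mathbf e_j$ denote the standard basis of $\reals^m$. Consider the vectors $x_j=(\mathbf e_j,\alpha_j)$ and the test vectors $(\mathbf e_j,0)$ and $(0,\beta_b/s^3)$. By the Johnson--Lindenstrauss lemma \cite{JL84}, some linear map $\Pi$ into dimension $O(\eta^{-2}\log m)$ preserves all inner products among these $3m$ vectors, including squared norms, up to an additive $\eta$. Put $\zeta_j=\Pi x_j/2$.

Suppose $\|\mu(p')-\mu(p)\|\le\eta$, and let $w'$ be the group masses of $p'$. The inner product of $\sum_j(w_j-w'_j)x_j$ with any test vector is at most $2\eta+2\sqrt2\eta\le5\eta$ in absolute value. That is, for all $j$ and $b$,
\begin{equation}\label{eq:close}
|w_j-w'_j|\le5\eta,\qquad\Big|\sum_j(w_j-w'_j)M(j,b)\Big|\le5\eta s^3.
\end{equation}

Let $T=\{j:w_j>1/s\}$, so that $|T|<s$. Let $C(p)$ consist of the labels in groups with $w_j\ge1/(4Ks)$, and the bundles with $\sum_{j\notin T}w_jM(j,b)>1$. There are at most $4K^2s$ such labels. There are fewer than $s$ such bundles. Otherwise, let $f(j)$ be the average of $M(j,b)$ over $s$ of them. The weights outside $T$ are at most $1/s$ and sum to at most $1$, so $\sum_{j\notin T}w_jf(j)$ is at most the average of the $s$ largest values of $f$. That average is at most $1$ by Lemma~\ref{lem:gauss}, a contradiction.

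By Lemma~\ref{lem:optimal} and \eqref{eq:close}, the labels of any small set in $\gamma(p')$ lie in $C(p)$. If $S_b\in\gamma(p')$, then Lemma~\ref{lem:optimal} gives $\sum_{j\notin T}w'_jM(j,b)\ge4K/(2K)=2$. Since $M\le s^3$, replacing $w'$ by $w$ changes this sum by at most $5\eta s^3(1+|T|)\le5\eta s^4<1$. Hence the bundle lies in $C(p)$.
\end{proof}

\subsection{Embedding the target with an auxiliary task}

Although $\ell$ is hard to embed, it becomes easy once we also ask for an estimate of $\mu(p)$.

\begin{proposition}\label{prop:cond}
This menu loss has a polyhedral surrogate of dimension $O(s^8\log m)$ and condition number $O(s^{12})$.
\end{proposition}
\begin{proof}
\emph{The joint loss.} Let $Z$ be a finite $\eta/4$-net inside the unit ball of Lemma~\ref{lem:sketch}. Put $B=1+s\sqrt{2k}$ and $\Lambda=4B/\eta^2$. For $z\in Z$ define $\ell'(z)_{(j,a)}=\Lambda\|z-\zeta_j\|^2$. Its expected value is $\Lambda\|z-\mu(p)\|^2$ plus a term independent of $z$.

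Let $\hat\R$ be the set of pairs $(r,z)$ such that $r$ is $\ell$-optimal and $z$ is $\ell'$-optimal for a common distribution. On $\hat\R$ define $\hat\ell(r,z)=\ell(r)+\ell'(z)$. Its Bayes risk is the sum of the two Bayes risks, so its regret is the sum of the two regrets.

Suppose $(r,z)\in\hat\R$ is optimal for $p'$, and $r$ uses an item outside $C(p)$. By Lemma~\ref{lem:sketch}, $\|\mu(p')-\mu(p)\|>\eta$, so $\|z-\mu(p)\|\ge3\eta/4$. Some net point is within $\eta/4$ of $\mu(p)$, and hence
\begin{equation}\label{eq:slack}
R_{\hat\ell}((r,z),p)\ge\Lambda\eta^2/2=2B.
\end{equation}

\emph{Affine approximations.} Assign unit vectors $\theta_\iota$ to the items, with pairwise inner products at most $1/(2k)$ in absolute value. Random sign vectors in dimension $O(k^2\log m)$ suffice. Define
\[ \varphi(r,z)=\Big(\sum_{\iota\in r}\theta_\iota,\ z,\ \|z\|^2\Big), \]
which has norm at most $2s$.

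Fix $p$ and $y=(j,a)$. The Gram matrix of $\{\theta_\iota:\iota\in C(p)\}$ has eigenvalues at least $1/2$. So some vector $v$ with $\|v\|\le\sqrt{2k}$ has $\ip v{\theta_\iota}=c(\iota,y)$ for all $\iota\in C(p)$. Define the affine function
\[ h^p_y(\theta,z,t)=\tfrac K{K+1}+\ip v\theta+\Lambda\big(t-2\ip z{\zeta_j}+\|\zeta_j\|^2\big). \]
By \eqref{eq:additive}, $h^p_y(\varphi(r,z))=\hat\ell(r,z)_y$ when $r$ uses only items from $C(p)$. Otherwise the error is at most $B$. With \eqref{eq:slack}, we obtain
\begin{equation}\label{eq:approx}
|h^p_y(\varphi(\hat r))-\hat\ell(\hat r)_y|\le\tfrac12R_{\hat\ell}(\hat r,p)\qquad\text{for all }\hat r\in\hat\R.
\end{equation}
Let $e^p=\sum_yp_yh^p_y-\risk{\hat\ell}(p)$ and $f^p_y=h^p_y-e^p$. Averaging \eqref{eq:approx} over $y\sim p$ gives $e^p(\varphi(\hat r))\ge\frac12R_{\hat\ell}(\hat r,p)$. Therefore
\[ f^p_y(\varphi(\hat r))\le\hat\ell(\hat r)_y,\qquad\sum_yp_yf^p_y\equiv\risk{\hat\ell}(p). \]

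\emph{The surrogate.} The level sets of $\hat\ell$ are polytopes. Let $\mathcal V$ be the finite set of their vertices, and put
\[ L(u)_y=\max\Big(0,\ \max_{p\in\mathcal V}f^p_y(u)\Big). \]
Then $L(\varphi(\hat r))\le\hat\ell(\hat r)$. Also $\ip p{L(u)}\ge\risk{\hat\ell}(p)$ for all $p\in\mathcal V$, and hence for all $p$, because $\risk{\hat\ell}$ is linear on each level set. Thus $\risk L=\risk{\hat\ell}$, and $\varphi(\hat\R)$ is representative. The coordinates of $L$ are $O(\Lambda)$-Lipschitz.

\emph{The link.} Fix $u$. By Lemma~\ref{lem:dominate}, some mixture of reports in $\hat\R$ has loss vector at most $L(u)$. Its marginal $\lambda\in\Delta_\R$ satisfies $R_\ell(\lambda,p)\le R_L(u,p)$ for all $p$.

Let $(\lambda^*,p^*)$ be a saddle point of $\ip p{\ell(\lambda')-\ell(\lambda)}$, minimized over $\lambda'\in\Delta_\R$ and maximized over $p$. The value is at most $0$, so $\ell(\lambda^*)\le\ell(\lambda)$. Moreover, $\lambda^*$ is supported on $\gamma(p^*)$. By Lemma~\ref{lem:sketch} and \eqref{eq:additive}, the loss vectors of these reports lie in an affine space of dimension at most $k$. By Carath\'eodory's theorem, we may assume that $\lambda^*$ has at most $k+1$ reports in its support. Regrets are nonnegative, so its heaviest report $r$ satisfies
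\[ R_\ell(r,p)\le(k+1)R_L(u,p)\qquad\text{for all }p. \]
Let $\psi(u)$ be the first report with this property in a fixed order. The property is closed in $u$, so $\psi$ is measurable.

Finally, rescale the argument of $L$ so that $\varphi(\hat\R)$ lies in the unit ball, and rescale its values to make it $1$-Lipschitz. The condition number is $O(k\cdot s\cdot\Lambda)=O(s^{12})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}(2) and (3)]
Fix $K$ with $\frac{K-2}{K+1}>\eps$. Proposition~\ref{prop:lower} and Lemma~\ref{lem:gauss} give
\[ \emb_\eps(\ell)\ge m^{1-128K/s}/(8K^3)-2. \]
For (2), take a constant $s\ge2$ with $s>128K/\delta$. For (3), take $s=\lfloor\ln m\rfloor$, so that $m^{-128K/s}\ge e^{-256K}$. In both cases Proposition~\ref{prop:cond} supplies the surrogate.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

Approximate embeddings are exactly what a convex surrogate needs in order to select features, or to compete within every convex class. Their dimension can be nearly maximal even when consistency is possible in constant dimension. For well-conditioned surrogates, the worst-case gap is exponential.

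Several questions remain. Our targets come from counting arguments, and the constants are large, especially the dimension in Theorem~\ref{thm:main}. It would be useful to find explicit examples, and to determine the smallest dimension in which a polynomial gap occurs. We also do not know whether constant dimension is compatible with $\emb_\eps(\ell)=\Omega(n)$ for a fixed $\eps>0$. Finally, Proposition~\ref{prop:protocol} applies to any target, and may give new low-dimensional surrogates for problems whose optimal reports can be found in a few stages.

\appendix

\section{Existence of the Incidence Graphs}\label{app:random}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Let $N=\lceil m^{1/k}\rceil$, and draw the $g_j$ independently and uniformly from $[N]^{4k}$. An affine subspace of dimension at most $2k$ projects injectively onto some set of $2k$ coordinates. It therefore contains at most a fraction $N^{-2k}\le m^{-2}$ of the grid.

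If such a subspace contains $4k+3$ of the points, then $2k+2$ of them lie in the affine hull of the other $2k+1$. By a union bound over the indices, this has probability at most $m^{4k+3}m^{-2(2k+2)}<1$. Fix an outcome in which it does not happen.

The $m^2$ inner products $\ip{g_j}{g_b}$ take at most $4kN^2\le16km^{2/k}$ values. Let $t$ be the most frequent one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $D=\lceil4s^2\ln m\rceil$ and $\nu=(\ln m)/s\ge1$. By Hoeffding's inequality and a union bound, there are vectors $a_1,\dots,a_m\in\{\pm D^{-1/2}\}^D$ with $|\ip{a_j}{a_{j'}}|\le1/s$ for $j\ne j'$. The Gram matrix of any $s$ of them has eigenvalues at most $2$. Draw independent standard Gaussian vectors $g_1,\dots,g_m\in\reals^D$, and put
\[ \alpha_j=a_j\otimes a_j,\qquad\beta_b=\frac{g_b\otimes g_b}{32\nu},\qquad\text{so that }M(j,b)=\frac{\ip{a_j}{g_b}^2}{32\nu}\ge0. \]

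A chi-squared variable with $i$ degrees of freedom exceeds $x$ with probability at most $2^{i/2}e^{-x/4}$, by the exponential Markov inequality. The sum of $\ip{a_j}{g_b}^2$ over a fixed $s\times s$ submatrix is dominated by twice such a variable with $i=s^2$. Take $x=16s\ln m$. The probability that some $s\times s$ submatrix of $M$ has average above $1$ is at most
\[ m^{2s}\,2^{s^2/2}\,m^{-4s}\le m^{-3s/2}\le m^{-3}. \]
Similarly, some $\|g_b\|^2$ exceeds $4D$ with probability at most $me^{-D/2}\le m^{-7}$. Otherwise every $\|\beta_b\|\le4D/(32\nu)\le s^3$. Call an outcome \emph{good} if neither event occurs. This has probability at least $1-m^{-2}$.

A pair $(j,b)$ lies in $E$ when a standard Gaussian has absolute value at least $t=\sqrt{128K\nu}$. Since $t\ge19$, this has probability at least
\[ \sqrt{2/\pi}\,e^{-(t+1)^2/2}\ge e^{-t^2}=m^{-128K/s}. \]
As $|E|\le m^2$ always, the outcomes that are not good contribute at most $1$ to the expectation of $|E|$. Hence some good outcome has $|E|\ge m^{2-128K/s}-1$.
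\end{proof}

\end{document}
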